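# The complexity of log smooth objectives with loose bounds on the dual variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Bompaire, Gaïffas and Bacry [1] proved that a shifted version of Stochastic Dual Coordinate Ascent (SDCA) converges linearly on sums of $n$ log smooth losses, such as linear Poisson regression. Their rate depends on the average condition number $\kappa$ at the optimum and on the factor $R$ by which known bounds overestimate the dual optimum. We determine how far this rate can be improved by any incremental first-order method in the standard span model. The number of passes over the data that is necessary, and up to logarithmic factors sufficient, is
$$\min\big\{(\kappa R/n)^{1/2},\ (\kappa^2/n)^{1/5}\big\},$$
whenever $R\ge4$ and this number lies between $12$ and $n$. The lower bound holds for the Poisson loss, even if the method only has to find a feasible point. In particular, without bounds on the dual variables the complexity is $n^{4/5}\kappa^{2/5}$, and the rate $n+\sqrt{n\kappa}$ of gradient-Lipschitz sums is out of reach. For Shifted SDCA itself, the factor $R^2/\log R$ in the known rate can be replaced by $R$, and by nothing smaller.

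## 1 Introduction

Variance reduced solvers minimize a strongly convex sum of $n$ gradient-Lipschitz losses with average condition number $\kappa$ in about $n+\sqrt{n\kappa}$ steps, which is optimal [2, 14]. The likelihoods of linear Poisson regression and of Hawkes processes are not gradient-Lipschitz. With a ridge penalization they take the form
$$\min_{w\in\Pi(X)}P(w),\qquad P(w)=\psi^\top w+\frac1n\sum_{i=1}^nf_i(x_i^\top w)+\frac\lambda2\|w\|^2,\tag{1}$$
where $\Pi(X)=\{w\in\mathbb R^d: x_i^\top w>0\text{ for all }i\}$ is non-empty. Each $f_i:(0,\infty)\to\mathbb R$ tends to $+\infty$ at $0$ and is $L_i$-log smooth.

**Definition 1** ([1]). A differentiable, strictly monotone, convex function $f$ is *$L$-log smooth* if $|f'(t)-f'(t')|\le\frac1Lf'(t)f'(t')|t-t'|$ throughout its domain.

The Poisson loss $f_i=-y_i\log$ has $L_i=y_i$. The dual of (1) is the maximization of
$$D(\alpha)=-\frac1n\sum_if_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i-\frac\psi\lambda,$$
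and the optima satisfy $w^*=w(\alpha^*)$ and $\alpha_i^*=-f_i'(x_i^\top w^*)$. Put
$$K_i(\alpha)=\frac{\|x_i\|^2\alpha_i^2}{\lambda nL_i},\qquad K(\alpha)=\sum_iK_i(\alpha).$$
For Poisson regression, $K(\alpha^*)$ is the average curvature of the losses at $w^*$, divided by $\lambda$.

Suppose that $K(\alpha^*)\le\kappa$ and that we know bounds $\beta_i$ with $\alpha_i^*\le\beta_i\le R\alpha_i^*$. By [1, Section 3], Shifted SDCA with importance sampling halves the expected dual gap every $O(n+\kappa R^2/\log R)$ steps, for $R\ge2$. The available bounds are loose: in one experiment of [1], the ratio $\beta_i/\alpha_i^*$ averages $308$ and reaches $9062$. Since $R$ describes our knowledge and not the objective, one might expect a better algorithm to remove it. We show that none does.

**Related works.** Sublinear rates for Poisson likelihoods were obtained through relative smoothness [4] and through a saddle point formulation [10]. Restricting the dual variables to $[0,\beta_i]$ makes the losses gradient-Lipschitz, so an accelerated solver [2] needs about $n+R\sqrt{n\kappa}$ steps. Vainsencher, Liu and Zhang [13] adapt the sampling in SVRG and SDCA to the smoothness of the losses near the optimum. Our lower bound limits what such adaptation can achieve. The lower bounds for smooth sums [14] have order $n+\sqrt{n\kappa}$ and do not see $R$.

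The closest techniques are those of Carmon, Jambulapati, Jin and Sidford [6], for the maximum of $n$ losses, and of Rudomanov, Fomin, Gasnikov and Stonyakin [11], for $(L_0,L_1)$-smooth sums. Both hide the links of a chain at random indices, and both match the resulting bound by accelerated minimization over small balls. We use these two ideas, together with the observation of [11] that a large total curvature certifies a large objective value. In both papers the number of passes is the power $2/3$ of a normalized distance to the optimum. Neither covers logarithmic losses, whose curvature is quadratic in the gradient.

**Our contribution.** The main result is the lower bound of Theorem 1. Its exponent comes from a constraint specific to log smoothness. A sample can hide a link of the chain only if it is close to its constraint, and then it contributes to $\kappa$ even if it hides nothing. Two algorithms show that both branches of the bound are sharp. The table gives numbers of steps, without logarithmic accuracy factors.

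| | Steps | Passes when $\kappa=n$ |
|---|---|---|
| Shifted SDCA, analysis of [1] | $n+\kappa R^2/\log R$ | $R^2/\log R$ |
| Shifted SDCA, sharp (Theorem 4) | $n+\kappa R$ | $R$ |
| Acceleration on the box [2] | $n+R\sqrt{n\kappa}$ | $R$ |
| **Optimal for $\kappa\le n^3$ (Theorems 1–3)** | $n+\min\{\sqrt{n\kappa R},\,n^{4/5}\kappa^{2/5}\}$ | $\min\{\sqrt R,\,n^{1/5}\}$ |

**Outline.** Section 2 states the lower bound and Section 3 gives the matching algorithms. Section 4 treats Shifted SDCA. The proofs are in Section 6.

## 2 A lower bound for incremental methods

Let $\kappa\ge1$ and $R\ge1$. The class $\mathcal C(n,\kappa,R)$ consists of the problems (1), in any dimension, equipped with a starting point $\alpha^{(0)}\ge0$ and bounds $\beta$ such that
$$K(\alpha^*)\le\kappa,\qquad K(\alpha^{(0)})\le\kappa,\qquad\alpha_i^*\le\beta_i\le R\alpha_i^*.$$
The value $R=\infty$ means that no bounds are supplied. With $w^{(0)}=w(\alpha^{(0)})$ we have, up to a constant,
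$$nP(w)=\sum_i\varphi_i(w)+\frac{\lambda n}2\|w-w^{(0)}\|^2,\qquad\varphi_i(w)=f_i(x_i^\top w)+\alpha_i^{(0)}x_i^\top w.$$
For Poisson regression and $\alpha^{(0)}=\mathbf 1$, the function $\varphi_i$ is the negative log-likelihood of sample $i$.

**Definition 2.** A *method* receives $n,\lambda,\kappa,R,w^{(0)}$ and the numbers $L_i,\|x_i\|,\alpha_i^{(0)},\beta_i$. In one *call* it chooses $i$, $w$ and $\gamma>0$. It obtains $p=\operatorname{prox}_{\gamma\varphi_i}(w)$ and the values of $\varphi_i$, $\nabla\varphi_i$ and $f_i'(x_i^\top\cdot)$ at $p$ and at $w$, or is told that $w$ is outside the domain. It is a *span method* if its query points and its output lie in $w^{(0)}$ plus the span of the gradients obtained so far.

All choices may be random and adaptive, and computation between calls is free. Shifted SDCA is a span method under any sampling rule based on this information. Indeed, before clipping, its step is
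$$w\leftarrow\operatorname{prox}_{\varphi_i/(\lambda n)}\big(w-(\lambda n)^{-1}(\alpha_i-\alpha_i^{(0)})x_i\big).$$
SVRG, SAGA and their accelerated variants are also span methods.

**Theorem 1.** *Let $4\le R\le\infty$, and suppose that*
$$k_*=\min\big\{(\kappa R/n)^{1/2},(\kappa^2/n)^{1/5}\big\}$$
*lies in $[12,n]$. Consider a method that makes at most $nk_*/768$ calls. In each of the following cases there is an instance in $\mathcal C(n,\kappa,R)$, with $L_i=1$ and $\alpha^{(0)}=\mathbf 1$, on which its output lies outside $\Pi(X)$ with probability at least $3/4$.*

*(a) The method is a span method. The instance is then a linear Poisson regression, with $f_i=-\log$.*

*(b) For some $B<\infty$, the queries and the output stay within distance $B$ of $w^{(0)}$. No span condition is imposed. The losses are then $f_i(t)=-\log t$ for $t\le1$ and $f_i(t)=1-t$ for $t\ge1$. The dimension and $w^{(0)}$ depend on $B$.*

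The features of the hard instance are the edges of a path, in random order. The first constraint is violated, and repairing it moves the violation along about $m$ edges, each of which must be found among $n$ samples. With $\theta=\lambda n$, these edges have dual variables of order at most $\theta m^2$ and the others have dual variables of order $1$. We can therefore take $R\approx\theta m^2$ and $\kappa\approx n/\theta+\theta m^5$. Optimizing $\theta$ gives $m\approx k_*$.

**Remark 1.** Some restriction on access to the data is unavoidable, since an algorithm that reads every $x_i$ and then computes for free needs only $n$ accesses. Theorem 1 says nothing about Newton's method, or about initializations computed from the whole feature matrix.

## 3 Two matching algorithms

We call $w$ *$\varepsilon$-accurate* if $\lambda n\|w-w^*\|^2\le\varepsilon$. Let $\Lambda=\sum_iL_i$, take $0<\varepsilon\le\Lambda$, and put $\ell=\lceil\log(60n\kappa\Lambda/\varepsilon)\rceil$. If $\varepsilon\le\min_iL_i/(4\kappa)$, an $\varepsilon$-accurate point lies in $\Pi(X)$ and satisfies $n(P(w)-P(w^*))\le(1+4\kappa)\varepsilon/2$ (see Section 6.1).

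We state the algorithms in normalized variables. Replace $w$ by $\sqrt{\lambda n}(w-w^{(0)})$ and $x_i$ by $x_i/\|x_i\|$, and make the corresponding affine change in the argument of $f_i$. This preserves $L_i$ and multiplies $\alpha_i$ and $\beta_i$ by $\|x_i\|/\sqrt{\lambda n}$. Then $K(\alpha)=\sum_i\alpha_i^2/L_i$, accuracy means $\|w-w^*\|^2\le\varepsilon$, and the objective is
$$\Phi(w)=\sum_ih_i(x_i^\top w)+\tfrac12\|w\|^2,\qquad h_i(t)=f_i(t)+\alpha_i^{(0)}t.$$

### 3.1 Adaptive importance sampling

The sampling distribution of [1] depends on the unknown $\alpha^*$. Algorithm 1 learns its distribution while it runs. It performs Point-SAGA steps [8], drawing indices from an urn that holds $q_i$ tickets for sample $i$. A sample gains one ticket when it shows a large derivative.

> **Algorithm 1.** Set $N=\lceil n+83\sqrt{n\kappa R\ell}\rceil$, $\eta=1/N$ and $\Delta_t=6\kappa\Lambda(1-\eta/4)^t$. Start from $w=0$, $g_i=0$ and $q_i=\lceil\sqrt{\kappa/n}\rceil$. For $t=0,\dots,4N\ell-1$:
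>
> 1. If $\sum_jq_j>N$, abort.
> 2. Set $w\leftarrow w-\eta(w+\sum_jg_jx_j)$.
> 3. Draw $i$ with probability $\eta q_i$. With the remaining probability, skip lines 4 and 5.
> 4. Set $w\leftarrow\operatorname{prox}_{\varphi_i/q_i}(w+g_ix_i/q_i)$, then $a\leftarrow-f_i'(x_i^\top w)$ and $g_i\leftarrow\alpha_i^{(0)}-a$.
> 5. If $8nL_i\le\Delta_t$, set $g_i\leftarrow g_iq_i/(q_i+1)$. Otherwise, if $a\beta_i>L_iq_i^2$, set $q_i\leftarrow q_i+1$.

**Theorem 2.** *On $\mathcal C(n,\kappa,R)$ with $R<\infty$, Algorithm 1 is a span method that returns an $\varepsilon$-accurate point with probability at least $4/5$, after $O\big((n+\sqrt{n\kappa R})\,\ell^{3/2}\big)$ calls.*

### 3.2 Without bounds on the dual variables

Define $r_i(t)=L_i/|f_i'(t)|$ on the domain of $f_i$, and $r_i(t)=0$ elsewhere. For $\mu>0$ we smooth the losses by
$$h_{i,\mu}(t)=\min_p\Big\{h_i(p)+\frac{L_i}{2\mu}(t-p)^2\Big\},\qquad\Phi_\mu(w)=\sum_ih_{i,\mu}(x_i^\top w)+\tfrac12\|w\|^2.$$
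One call gives the value and the gradient of one smoothed term. On a ball with center $z$ and radius $s$, we estimate the curvature of $\Phi_\nu$ by
$$S(\nu)=\sum_iS_i(\nu),\qquad S_i(\nu)=\frac{L_i}{\max\{\nu,\ (r_i(x_i^\top z)-s)_+^2\}}.$$
One pass at $z$ determines the whole function $S$.

Algorithm 2 is a form of ball acceleration [5], with contracted subproblems as in [9] and damped steps as in [7]. Its balls may be much larger than the scale on which the curvature of a single loss is stable. Only the sum $S$ is controlled.

> **Algorithm 2.** Set $\tau=\min\{1,(n/\kappa^2)^{1/5},(n/\kappa)^{1/2}\}$, $\bar S=160\kappa\max\{1,\tau^3\kappa\}$ and $w=0$. Run stages $\mu=\Lambda,\Lambda/2,\Lambda/4,\dots$, and stop after the first one with $6\mu\kappa\le\varepsilon$. A stage sets $\Delta=\mu\kappa$, $s=\sqrt{\tau^3\Delta}$ and $v=w$, and repeats the following $\lceil120/\tau\rceil$ times.
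>
> 1. With center $z=(1-\tau)w+\tau v$, find the smallest $\nu\ge\mu$ such that $S(\nu)\le\bar S$.
> 2. Run Prox-SVRG [15] for $O(n\ell)$ calls, starting from $v$, on $Q(u)=\Phi_\nu((1-\tau)w+\tau u)+\frac12\|u-v\|^2$ subject to $\|u-v\|^2\le\tau\Delta$. Call the result $v^+$.
> 3. Replace $w$ by $(1-\tau)w+\tau v^+$ if this lowers $\Phi_\mu$. In any case set $v\leftarrow v^+$.

**Theorem 3.** *On $\mathcal C(n,\kappa,\infty)$, Algorithm 2 is a span method that returns an $\varepsilon$-accurate point with probability at least $4/5$, after $O\big((n+n^{4/5}\kappa^{2/5}+\sqrt{n\kappa})\,\ell^2\big)$ calls.*

The condition $k_*\le n$ is equivalent to $\kappa\le n^3$, and then $\sqrt{n\kappa}\le n^{4/5}\kappa^{2/5}$. So Theorem 1 is sharp, up to logarithmic factors, on its whole range. Two thresholds follow. Without bounds, polylogarithmically many passes suffice exactly when $\kappa\le\sqrt n\operatorname{polylog}n$. Bounds improve the worst case only while $R$ is below $(n^3/\kappa)^{1/5}$, again up to logarithmic factors.

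## 4 Application to the Shifted SDCA algorithm

Shifted SDCA starts from some $\alpha^{(0)}\le\beta$ in the domain of $D$. At each step it draws $i$ with probability $\rho_i$ and maximizes $D$ over $\alpha_i\le\beta_i$. Write $R_i=\beta_i/\alpha_i^*$ and $\delta_t=\mathbb E[D(\alpha^*)-D(\alpha^{(t)})]$. As in [1], we assume here that the conjugates $f_i^*$ are differentiable.

**Theorem 4.** *(a) With $s_i=(1+2K_i(\alpha^*)R_i)^{-1}$, we have*
$$\delta_t\le\big(1-\tfrac12\min_i\rho_is_i\big)^t\delta_0.$$
*If $\rho_i\propto1/s_i$, $K(\alpha^*)\le\kappa$ and $R_i\le R$, the contraction factor is at most $1-1/(2n+4\kappa R)$.*

*(b) Let $\kappa>1$ and $4\le R\le n/2$. There is a one-dimensional Poisson regression with $x_i=y_i=1$, $K(\alpha^*)=\kappa$ and $R_i=R$ such that, for every $\rho$, some starting point gives $\delta_t\ge\delta_0/7>0$ for all $t\le\kappa R/8$.*

Part (a) uses only the growth of the dual around its optimum, as does the refined analysis of SDCA in [12]. Identical features were used for quadratic losses in [3].

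## 5 Conclusion

Log smoothness gives linear rates, but the condition number at the optimum does not play the role that it plays for gradient-Lipschitz losses. Loose bounds cost a factor $R$ for Shifted SDCA and a factor $\sqrt R$ for the best span method, until the complexity saturates at $n^{4/5}\kappa^{2/5}$. The instance of Theorem 1 has features of both signs, and we leave open whether non-negative features allow a better rate. We have also not removed the logarithmic factors or extended the upper bounds beyond the ridge penalization.

## 6 Proofs

Sections 6.1, 6.3 and 6.4 use the normalized variables of Section 3. Sections 6.2 and 6.5 use the original ones.

### 6.1 Preliminaries for the proofs

Write $t_i^*=x_i^\top w^*$, $r_i^*=r_i(t_i^*)$ and $g_i^*=h_i'(t_i^*)=\alpha_i^{(0)}-\alpha_i^*$. Optimality, the definition of the class and the Cauchy–Schwarz inequality give
$$w^*=-\sum_ig_i^*x_i,\qquad\sum_i\frac{L_i}{r_i^{*2}}\le\kappa,\qquad\sum_i\frac{g_i^{*2}}{L_i}\le2\kappa,\qquad\|w^*\|^2\le2\kappa\Lambda.\tag{2}$$
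Let $\mathcal B_i(t)=h_i(t)-h_i(t_i^*)-g_i^*(t-t_i^*)\ge0$.

**Lemma 1.** *The function $r_i$ is non-decreasing and $1$-Lipschitz on $\mathbb R$. For $t$ in the domain of $f_i$ and $a=-f_i'(t)$:*

*(i) $(\alpha_i^*-a)(t-t_i^*)\ge L_i(a-\alpha_i^*)^2/(a\alpha_i^*)$;*

*(ii) if $r_i(t)\le r_i^*/2$, then $\mathcal B_i(t)\ge L_i/6$.*

*Proof.* Dividing the inequality of Definition 1 by $f_i'(t)f_i'(t')$ shows that $r_i$ is $1$-Lipschitz on the domain. It is non-decreasing by convexity. It tends to $0$ at the left end of the domain, because $f_i$ tends to $+\infty$ there. Multiplying $|L_i/a-L_i/\alpha_i^*|\le|t-t_i^*|$ by $|a-\alpha_i^*|$ gives (i).

For (ii), put $r=r_i(t)$. Then $t_i^*-t\ge r_i^*-r$ and $r_i(t+u)\le r+u$ for $u\ge0$, so
$$\frac{\mathcal B_i(t)}{L_i}=\int_t^{t_i^*}\Big(\frac1{r_i(u)}-\frac1{r_i^*}\Big)du\ge\int_r^{r_i^*}\Big(\frac1u-\frac1{r_i^*}\Big)du\ge\log2-\frac12>\frac16.\qquad\square$$

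By (2), $r_i^{*2}\ge L_i/\kappa$. On the ball $\|w-w^*\|^2\le\min_iL_i/(4\kappa)$ we therefore have $r_i(x_i^\top w)\ge r_i^*/2>0$. This ball is feasible and $\nabla\Phi$ is $(1+4\kappa)$-Lipschitz on it, which proves the claim at the start of Section 3.

### 6.2 Proof of Theorem 1

**The instance.** Let $k=\lfloor k_*/12\rfloor$, $m=3k$ and $\theta=\lambda n=32n/\kappa$. Then $k\ge k_*/24$, so the method makes at most $nk/32$ calls. Since $m\le k_*/4$,
$$m\le\frac n4,\qquad m^2\le\frac{\kappa R}{16n},\qquad m^5\le\frac{\kappa^2}{1024n}.\tag{3}$$

Take the rows $z_j=e_j-e_{j+1}\in\mathbb R^{n+1}$, for $1\le j\le n$. They are linearly independent, so $\Pi(X)$ is non-empty. Their Gram matrix $A$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Put
$$c_j=\tfrac14(m-j)(m-j+1)\quad(0\le j\le m),\qquad c_j=0\quad(j>m).$$
Let $b_1=1-c_0$. For $j\ge2$, let $b_j=1$ in case (a) and $b_j=2$ in case (b). The loss of case (b) is $1$-log smooth, because $1/|f'(t)|=\min\{t,1\}$.

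Choose $w^{(0)}$ with $z_j^\top w^{(0)}=b_j$ for all $j$, and set $\psi=\frac1n\sum_jz_j-\lambda w^{(0)}$. In the formulation of [1, Section 4.1], the last term is one additional observation with label zero. Then $w(\mathbf 1)=w^{(0)}$, and the inner products $z_j^\top w(\alpha)$ form the vector
$$t(\alpha)=b+A(\alpha-\mathbf 1)/\theta.$$

**The instance belongs to the class.** We claim that
$$1\le\alpha_j^*\le\bar\alpha_j:=2+\theta c_j.\tag{4}$$
We use the following maximum principle: if a vector $u$ has a positive maximum at $j$, then $(Au)_j\ge0$.

The second difference $c_{j-1}-2c_j+c_{j+1}$ equals $1/2$ for $1\le j\le m$ and $0$ afterwards. For $c=(c_1,\dots,c_n)$ this gives $(Ac)_j\ge-\frac12+c_0\mathbf 1_{j=1}$. As $A\mathbf 1\ge0$, we get $t_j(\bar\alpha)\ge1/2$ for all $j$. If $\alpha^*-\bar\alpha$ had a positive maximum at $j$, then $t_j(\alpha^*)\ge1/2$. This would give $\alpha_j^*=-f_j'(t_j(\alpha^*))\le2\le\bar\alpha_j$, a contradiction.

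The lower bound in (4) is automatic in case (b). In case (a), a positive maximum of $\mathbf 1-\alpha^*$ at $j$ would give $1/\alpha_j^*=t_j(\alpha^*)\le b_j\le1$, again a contradiction.

Since $c_j<m^2/4$ for $j\ge1$, (3) and (4) yield
$$K(\alpha^*)\le\frac2\theta\sum_j(8+2\theta^2c_j^2)\le\frac\kappa2+\frac{8nm^5}\kappa<\kappa,\qquad\alpha_j^*<2+\frac{8nm^2}\kappa\le R.\tag{5}$$
Also $K(\mathbf 1)=\kappa/16$. With $\beta_j=R$, the instance is in $\mathcal C(n,\kappa,R)$.

**Feasibility requires $k$ rows.** The vector $\zeta=(1,2,\dots,k,0,\dots,0)$ satisfies $(A\zeta)_j=0$ for $j<k$. Hence, for every $a$ supported on $\{1,\dots,k-1\}$,
$$\sum_{j=1}^kj\,(b+Aa)_j=\zeta^\top b\le k(k+1)-c_0=\frac{k-5k^2}4\le-1.\tag{6}$$

**Finding $k$ rows takes many calls.** Store row $j$ at index $\pi(j)$, where $\pi$ is a uniformly random permutation. The inputs of the method do not depend on $\pi$.

We run the method against a *lazy oracle*, which keeps a counter $J$, initially $0$. It answers a call to a row $j\le J+1$ truthfully, and increments $J$ if $j=J+1$. To any other call it gives the trivial answer: $p=w$, $\varphi_i=1$, $\nabla\varphi_i=0$ and $f_i'=-1$.

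Let $N_j$ be the number of calls taken to move the counter from $j$ to $j+1$, with $N_j=\infty$ if this never happens. Condition on the random seed and on $\pi(1),\dots,\pi(j)$, where $j<k$. The run is then determined until the method calls $\pi(j+1)$ with the counter at $j$. This index is uniform among $n-j\ge3n/4$ candidates, so $\mathbb P(N_j\le n/16)\le1/12$.

If the counter reaches $k$ within $nk/32$ calls, at least half of $N_0,\dots,N_{k-1}$ are at most $n/16$. Markov's inequality gives
$$\mathbb P(\text{the counter reaches }k)\le1/6.\tag{7}$$

**Case (a).** If $w\in w^{(0)}+\operatorname{span}(z_1,\dots,z_J)$ and $j\ge J+2$, then $z_j^\top w=1$. Thus $w$ minimizes the component of row $j$, and the trivial answer is the true one. By induction, the lazy oracle and the true oracle agree throughout the run of a span method. By (6) and (7), the output is infeasible with probability at least $5/6$. Averaging over $\pi$ gives a fixed instance with this property.

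**Case (b).** We use a random rotation, as in [6, 14]. Fix a unit vector $e_0\in\mathbb R^d$, and let $U$ be a uniformly random isometry from $\operatorname{span}(z_1,\dots,z_n)$ into $e_0^\perp$. For large $M$, replace the rows and the starting point by
$$\tilde z_j=\sqrt{1-b_j^2/(2M^2)}\;Uz_j+(b_j/M)\,e_0,\qquad w^{(0)}=Me_0,$$
and define $\psi$ from them as before. We still have $\|\tilde z_j\|^2=2$ and $\tilde z_j^\top w^{(0)}=b_j$.

The new Gram matrix $\tilde A$ does not depend on $U$ and tends to $A$ as $M\to\infty$. The dual optimum maximizes
$$-\sum_jf_j^*(-\alpha_j)-b^\top\alpha-\frac1{2\theta}(\alpha-\mathbf 1)^\top\tilde A(\alpha-\mathbf 1).$$
Since $A$ is positive definite, this maximizer is continuous at $\tilde A=A$. So the strict inequalities (5) persist for large $M$, and the instance remains in the class. Inequality (7) holds conditionally on $U$.

We may assume that the method stays within distance $B$ of $w^{(0)}$ against the lazy oracle too, by projecting its points. Let $u_1,\dots,u_n$ be the Gram–Schmidt basis of $Uz_1,\dots,Uz_n$. Consider the point $w$ produced at a given time, either as a query or as the output, and let $J$ be the counter at that time. For each $l$, the vector $(w-w^{(0)})\mathbf 1_{J<l}$ is a function of the seed, $\pi$ and $u_1,\dots,u_{l-1}$. Given these, $u_l$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Therefore
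$$\xi:=\sum_{l>J}\langle u_l,w-w^{(0)}\rangle^2\quad\text{satisfies}\quad\mathbb E\xi\le\frac{nB^2}{d-n}.$$
Write the projection of $w-w^{(0)}$ on $\operatorname{span}(u_1,\dots,u_J)$ as $\sum_{l\le J}a_lUz_l$. For every $j$,
$$|\tilde z_j^\top w-(b+Aa)_j|\le B\|\tilde z_j-Uz_j\|+\sqrt{2\xi}.$$

For $M$ and $d$ large enough, with probability at least $11/12$ the right-hand side is at most $1/(2k^2)$ at all times. On this event $\tilde z_j^\top w>1$ for $j\ge J+2$, so all the lazy answers are true. If moreover the counter stays below $k$, then (6) gives $\sum_{j\le k}j\,\tilde z_j^\top w\le-1/2$ for the output, which is therefore infeasible. Both events hold with probability at least $1-\frac1{12}-\frac16=\frac34$. Averaging over $(\pi,U)$ concludes the proof. $\square$

### 6.3 Proof of Theorem 2

The algorithm only combines gradients that it has obtained, and it makes at most $T=4N\ell$ calls. It remains to bound the probability of failure. Put $e=w-w^*$, $d_j=g_j-g_j^*$ and
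$$V=\|e\|^2+\sum_j\gamma(q_j)d_j^2,\qquad\gamma(q)=\frac1{q^2}+\frac1{q^3}.$$
Let $V_t$ be the value of $V$ before iteration $t$. By (2), $V_0\le6\kappa\Lambda=\Delta_0$.

**One iteration.** Suppose that $i$ is drawn, and let $q$ be the value of $q_i$ at that moment. Let $e^+$ and $d^+=\alpha_i^*-a$ be the values of $e$ and $d_i$ after line 4. Lemma 1(i) gives
$$\Gamma:=d^+x_i^\top e^+\ge\frac{L_i(d^+)^2}{a\alpha_i^*}.\tag{8}$$
The optimality condition of the proximal step and (2) give
$$e^++\frac{d^+x_i}q=(1-\eta)e+\Big(\frac{d_ix_i}q-\eta\sum_jd_jx_j\Big).$$
If no index is drawn, this identity holds without the two fractions. The term in parentheses has mean zero. Let $Y$ be the squared norm of either side, so that $Y=\|e^+\|^2+(d^+)^2/q^2+2\Gamma/q$ when $i$ is drawn. Conditionally on the past,
$$\mathbb EY\le(1-\eta)^2\|e\|^2+\eta\sum_jd_j^2/q_j.\tag{9}$$

Call $i$ *light* if $8nL_i\le\Delta_t$. Let $Z_t=2\Gamma/q$ if a ticket is added at iteration $t$, and $Z_t=0$ otherwise. After line 5,
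$$\|e^+\|^2+\gamma(q_i^{\rm new})(d_i^{\rm new})^2+Z_t\le Y+\mathbf 1_{i\text{ light}}\,g_i^{*2}/q^3.\tag{10}$$
There are three cases to check.

- If $i$ is light, convexity gives $(d_i^{\rm new})^2\le\frac q{q+1}(d^+)^2+\frac1{q+1}g_i^{*2}$. We multiply by $\gamma(q)=(q+1)/q^3$ and use $\Gamma\ge0$.
- If a ticket is added, we use $\gamma(q+1)\le1/q^2$.
- Otherwise $a\alpha_i^*\le a\beta_i\le L_iq^2$, so (8) gives $(d^+)^2/q^3\le\Gamma/q$.

Since $q_i^2\ge\kappa/n$, the last term of (10) has expectation at most $\eta\cdot\frac n\kappa\cdot\frac{\Delta_t}{8n}\cdot2\kappa=\eta\Delta_t/4$, by (2). The indices that are not drawn contribute $\sum_j(1-\eta q_j)\gamma(q_j)d_j^2$ to the expectation of $V_{t+1}$. We add this to (9) and use $q\gamma(q)-1/q=1/q^2\ge\gamma(q)/2$, which yields
$$\mathbb E[V_{t+1}+Z_t]\le(1-\eta/2)\,\mathbb EV_t+\eta\Delta_t/4.\tag{11}$$
After an abort we set $V$ and $Z$ to zero, which preserves (11).

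By induction $\mathbb EV_t\le\Delta_t$, so $\mathbb EV_T\le\varepsilon/10$. Dividing (11) by $\Delta_{t+1}$ and summing gives
$$\sum_{t<T}\mathbb EZ_t/\Delta_t\le1+\eta T/3\le2\ell.\tag{12}$$

**The size of the urn.** Let $m_i=\alpha_i^*\beta_i/L_i$, so that $\sum_im_i\le\kappa R$. Call a ticket *superfluous* if it is added when $q_i^2\ge2m_i$. Sample $i$ gains at most $\sqrt{2m_i}$ other tickets.

When a superfluous ticket is added, $a/\alpha_i^*>q^2/m_i\ge2$ and $i$ is not light. By (8),
$$Z_t\ge\frac2q\cdot\frac{L_ia}{4\alpha_i^*}\ge\frac{L_iq}{2m_i}\ge\frac{\Delta_t\,q}{16nm_i}.$$
If sample $i$ receives $F_i$ superfluous tickets, the corresponding values of $q$ are distinct positive integers, whose sum is at least $F_i^2/2$. So (12) gives $\mathbb E\sum_iF_i^2/m_i\le64n\ell$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_iF_i\le8\sqrt{n\kappa R\ell}$.

The urn never holds more than $n+\sqrt{n\kappa}+\sqrt{2n\kappa R}+\sum_iF_i$ tickets. An abort therefore requires $\sum_iF_i>80\sqrt{n\kappa R\ell}$, which has probability at most $1/10$. The event $V_T>\varepsilon$ also has probability at most $1/10$. $\square$

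### 6.4 Proof of Theorem 3

Put $G_\mu(w)=\Phi_\mu(w)-\Phi(w^*)$. This function is convex and differentiable in $w$ and non-increasing in $\mu$. Choosing $p=t_i^*$ in the definition of $h_{i,\mu}$ gives
$$G_\mu(w)\le\tfrac12\|w\|^2-\tfrac12\|w^*\|^2+\frac\Lambda{2\mu}\|w-w^*\|^2.\tag{13}$$
In particular $G_\mu(w^*)\le0$ and $G_\Lambda(0)\le0$.

**Lemma 2.** *Let $t_i=x_i^\top w$, and let $p_i$ attain the minimum that defines $h_{i,\mu}(t_i)$. Then*
$$G_\mu(w)+2\mu\kappa\ge\tfrac12\|w-w^*\|^2+\sum_i\Big[\mathcal B_i(p_i)+\frac{L_i}{4\mu}(t_i-p_i)^2\Big],\tag{14}$$
*and $G_{\mu/2}(w)\le3G_\mu(w)+4\mu\kappa$.*

*Proof.* Expanding around $w^*=-\sum_ig_i^*x_i$ gives
$$G_\mu(w)=\tfrac12\|w-w^*\|^2+\sum_i\Big[\mathcal B_i(p_i)+g_i^*(p_i-t_i)+\frac{L_i}{2\mu}(t_i-p_i)^2\Big].$$
Now $g_i^*(p_i-t_i)\ge-\frac{L_i}{4\mu}(t_i-p_i)^2-\mu g_i^{*2}/L_i$, and (2) gives (14). Using the same points $p_i$ for the parameter $\mu/2$ increases the value by $\sum_i\frac{L_i}{2\mu}(t_i-p_i)^2$. By (14), this is at most $2G_\mu(w)+4\mu\kappa$. $\square$

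The next lemma shows that, on any ball, either the total curvature is small or the objective is large everywhere.

**Lemma 3.** *Fix a ball with center $z$ and radius $s$, and let $\nu>0$.*

*(i) On the interval $|t-x_i^\top z|\le s$, the derivative $h_{i,\nu}'$ is Lipschitz with constant $S_i(\nu)+(\alpha_i^{(0)})^2/L_i$.*

*(ii) If $S(\nu)\ge160\kappa\max\{1,s^2/\nu\}$, then $G_\nu\ge14\nu\kappa$ on the ball.*

*Proof.* Write $\bar r_i=r_i(x_i^\top z)$.

(i) By the standard properties of Moreau envelopes, $h_{i,\nu}'$ is $L_i/\nu$-Lipschitz, the minimizer $p$ is a $1$-Lipschitz function of $t$, and $h_{i,\nu}'(t)=h_i'(p)=L_i(t-p)/\nu$. This settles the case $\bar r_i\le s$, so suppose that $\bar r_i>s$.

If $p\ge t$, then $r_i(p)\ge\bar r_i-s$. If $p<t$, then $h_i'(p)>0$, which means $|f_i'(p)|<\alpha_i^{(0)}$. In both cases $|f_i'(p)|\le\max\{L_i/(\bar r_i-s),\alpha_i^{(0)}\}$. Definition 1 then gives the Lipschitz constant $L_i/(\bar r_i-s)^2+(\alpha_i^{(0)})^2/L_i$. We keep the smaller of this constant and $L_i/\nu$.

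(ii) Let $\sigma=\max\{s,\sqrt\nu\}$ and $I=\{i:r_i^*\ge2\bar r_i+4\sigma\}$. Take $i\notin I$. If $\bar r_i\ge2\sigma$, then $r_i^*<8(\bar r_i-s)$, and otherwise $r_i^*<8\sigma$. In both cases $S_i(\nu)\le64(\sigma^2/\nu)L_i/r_i^{*2}$. By (2) and the hypothesis,
$$\sum_{i\in I}L_i\ge\nu\sum_{i\in I}S_i(\nu)\ge(160-64)\kappa\sigma^2\ge96\nu\kappa.$$
Apply (14) with parameter $\nu$ at a point of the ball, and let $i\in I$. If $|t_i-p_i|>\sqrt\nu$, the bracket is at least $L_i/4$. Otherwise $r_i(p_i)\le\bar r_i+2\sigma\le r_i^*/2$, and the bracket is at least $L_i/6$ by Lemma 1(ii). Hence $G_\nu\ge16\nu\kappa-2\nu\kappa$. $\square$

**One stage.** We show that a stage which starts with $G_\mu(w)\le14\Delta$ ends with $G_\mu(w)\le\Delta$. Line 3 never increases $G:=G_\mu(w)$, so we need only consider steps at which $G>\Delta$. Assume for now that, at these steps, $v^+$ minimizes $Q$ to within $\delta^2/2$, where $\delta=\tau\sqrt\Delta/40$.

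Let $E=\|v-w^*\|^2+2G$. By (14), $E\le60\Delta$ at the start of the stage. We prove by induction that each such step lowers $E$ by at least $\tau\Delta/2$. In particular $\|v-w^*\|^2\le60\Delta$ at each of them.

Put $F(u)=G_\nu((1-\tau)w+\tau u)$. By convexity and $\nu\ge\mu$, we have $F(w^*)\le(1-\tau)G$. The value $G^+$ after line 3 satisfies
$$G^+\le\min\{G,F(v^+)\}.\tag{15}$$
This is clear if $\nu=\mu$. If $\nu>\mu$, then $S(\nu)=\bar S=160\kappa\max\{1,s^2/\mu\}$ by continuity. Lemma 3(ii) then gives $F\ge14\Delta\ge G$ on the constraint set, and (15) follows.

Let $\hat v$ be the exact constrained minimizer of $Q$. The Karush–Kuhn–Tucker conditions give $v-\hat v=c\nabla F(\hat v)$ for some $c\in(0,1]$, where $c=1$ unless $\|\hat v-v\|^2=\tau\Delta$. By convexity of $F$,
$$\|v-w^*\|^2-\|\hat v-w^*\|^2\ge\|\hat v-v\|^2+2c\big(F(\hat v)-(1-\tau)G\big).\tag{16}$$

Strong convexity of $Q$ gives $\|v^+-\hat v\|\le\delta$. Both points lie within $\sqrt\Delta$ of $v$, so
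$$F(v^+)\le F(\hat v)+\tfrac12\delta^2+\delta\sqrt\Delta,\qquad\|v^+-w^*\|^2\le\|\hat v-w^*\|^2+2(\sqrt{60}+1)\delta\sqrt\Delta.$$
Inserting these bounds in (16) costs at most $20\delta\sqrt\Delta=\tau\Delta/2$. With (15), we obtain
$$E-E^+\ge\|\hat v-v\|^2+2c\tau G+2(1-c)(G-G^+)-\tau\Delta/2.$$
Either the first term equals $\tau\Delta$, or $c=1$ and the second term exceeds $\tau\Delta$. So $E-E^+\ge\tau\Delta/2$. If all $\lceil120/\tau\rceil$ steps start with $G>\Delta$, the stage ends with $2G\le E\le0$. In every case it ends with $G\le\Delta$.

**All stages.** The first stage starts with $G_\Lambda(0)\le0$. At the end of a stage, Lemma 2 gives $\|w-w^*\|^2\le6\Delta$ and $G_{\mu/2}(w)\le7\Delta$. The latter is the hypothesis of the next stage. So the output is $\varepsilon$-accurate. There are $O(\ell)$ stages, all with $\varepsilon/12\le\Delta\le\kappa\Lambda$.

**The cost of line 2.** We use the following result [15, Theorem 1 and Corollary 1]. Let $Q$ be a sum of $n$ convex terms with $H_i$-Lipschitz gradients and of a closed $1$-strongly convex function with closed domain. Suppose that the initial gap is at most $Q_0$. Then Prox-SVRG, with sampling proportional to $H_i$, reaches gap $\epsilon'$ with probability at least $1-\pi'$ after
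$$O\Big(\big(n+\textstyle\sum_iH_i\big)\log\big(2+Q_0/(\epsilon'\pi')\big)\Big)$$
gradient evaluations.

Here the strongly convex function consists of the two quadratic terms and the ball constraint. Its proximal operator preserves the span condition. We extend each $h_{i,\nu}$ affinely outside the interval of Lemma 3(i), which changes nothing on the ball. That lemma and the choice of $\tau$ give
$$\sum_iH_i\le\tau^2(\bar S+\kappa)\le161\max\{\tau^2\kappa,\tau^5\kappa^2\}\le161n.$$

At the steps under consideration $\|z-w^*\|^2\le60\Delta$, so (13) and (2) give $F(v)=O(\kappa\Lambda)$. Moreover $F\ge-2\Delta$ on the ball, by (14) if $\nu=\mu$ and by Lemma 3(ii) otherwise. We can thus take $Q_0=O(\kappa\Lambda)$.

Take $\epsilon'=\delta^2/2$, and let $\pi'$ be a small constant times $\tau/\ell$. Since $1/\tau\le\sqrt\kappa$, a budget of $O(n\ell)$ calls suffices. By a union bound over the $O(\ell/\tau)$ steps, all the required solves succeed with probability at least $4/5$. Lines 1 and 3 cost $O(n)$ calls each, so the total is $O(n\ell^2/\tau)$. $\square$

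### 6.5 Proof of Theorem 4

**Part (a).** Let $\chi(u)=u-1-\log u$, $u_i=\alpha_i/\alpha_i^*$ and $w=w(\alpha)$. Expanding the quadratic term gives
$$n(D(\alpha^*)-D(\alpha))=\sum_i\phi_i(\alpha_i)+\frac{\lambda n}2\|w-w^*\|^2,\tag{17}$$
where $\phi_i(a)=f_i^*(-a)-f_i^*(-\alpha_i^*)+(a-\alpha_i^*)x_i^\top w^*$. The function $\phi_i$ is convex and vanishes at $\alpha_i^*$. By [1, Section 7.6], $\phi_i(\alpha_i)\ge L_i\chi(u_i)$, with equality for the Poisson loss. For $0<u\le R_i$ we have $\chi(u)=\int_1^u\frac{v-1}v\,dv\ge(u-1)^2/(2R_i)$.

Let $\gamma_i\ge0$ be the decrease of (17) when $i$ is drawn. The update does at least as well as moving $\alpha_i$ a fraction $s_i$ of the way to $\alpha_i^*$, so
$$\frac{\gamma_i}{s_i}\ge\phi_i(\alpha_i)+(\alpha_i-\alpha_i^*)x_i^\top(w-w^*)-\frac{s_i}2K_i(\alpha^*)L_i(u_i-1)^2.$$
The subtracted term is at most $s_iK_i(\alpha^*)R_i\phi_i(\alpha_i)\le\phi_i(\alpha_i)/2$. The middle terms sum to $\lambda n\|w-w^*\|^2$. Hence $\sum_i\gamma_i/s_i$ is at least half of (17). The claim follows from $\sum_i\rho_i\gamma_i\ge(\min_i\rho_is_i)\sum_i\gamma_i/s_i$.

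**Part (b).** Take $x_i=y_i=\psi=1$. All the $\alpha_i^*$ equal the positive root $a$ of $a^2-a=\lambda$. So $K(\alpha^*)=a/(a-1)$, and we choose $\lambda$ to make this equal to $\kappa$. Set $\beta_i=Ra$, and number the samples so that $\rho_1\le1/n$.

Start from $u_1=R$ and $u_j=1-\frac{R-1}{n-1}\ge\frac12$ for $j\ge2$. The quantity
$$\omega=a\,w(\alpha)=1+\frac\kappa n\sum_j(u_j-1)$$
then starts at $1$. Since $\chi(1-x)\le x/2$ on $[0,1/2]$, (17) gives $0<n\delta_0\le3R/2$.

An update of coordinate $j$ moves $u_j$ and $\omega$ in the same direction. It ends with $u_j\omega=1$, except that a clipped increase ends with $u_j\omega\le1$. It follows that the conditions $\omega\le2$ and $\min_ju_j\ge1/2$ are preserved.

A decreasing update ends with $\omega>0$. It therefore lowers $\omega$ by at most $2$, and $u_j$ by at most $2n/\kappa$. For $t\le\kappa R/8$ we get $\mathbb Eu_1^{(t)}\ge R-2t/\kappa\ge3R/4\ge3$. As $\chi(u)\ge0.3u$ for $u\ge3$, Jensen's inequality and (17) give $n\delta_t\ge0.225R\ge n\delta_0/7$. $\square$

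## References

[1] M. Bompaire, S. Gaïffas and E. Bacry. Dual optimization for convex constrained objectives without the gradient-Lipschitz assumption. arXiv:1807.03545, 2018.

[2] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2018.

[3] Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

[4] H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42, 2017.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021. arXiv:2105.01778.

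[7] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

[8] A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.

[9] N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 30, 2020.

[10] N. He, Z. Harchaoui, Y. Wang and L. Song. Fast and simple optimization for Poisson likelihood models. arXiv:1608.01264, 2016.

[11] M. Rudomanov, I. Fomin, A. V. Gasnikov and F. S. Stonyakin. Descending Everest, Part II: oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.

[12] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14, 2013.

[13] D. Vainsencher, H. Liu and T. Zhang. Local smoothness in variance reduced optimization. *NIPS*, 2015.

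[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016. arXiv:1605.08003.

[15] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24, 2014. Numbering as in arXiv:1403.4699.
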